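\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dr}{\mathfrak{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Approximate Admissibility of Least Squares at Almost Every
Parameter in the Gaussian Sequence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a vector $\theta$, known to lie in a set
$\Theta$, from an observation in Gaussian white noise. For convex $\Theta$,
Chatterjee showed that no estimator improves on least squares by more than a
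universal factor at every $\theta$. His theorem produces a single
parameter, which changes with the noise level. We prove that, as the noise
level tends to zero, an estimator can improve on least squares by more than a
factor of $2$ only on a meagre set of fixed parameters. This set is also
null for a prior that does not depend on the estimator. The result holds for every
compact $\Theta$ without isolated points on which the likelihood is
continuous, convex or not, and the factor $2$ is attained. It is an analogue
of Le Cam's superefficiency theorem for models that are neither regular nor
finite dimensional. We also prove a nonasymptotic version, with the same sharp
constant, for integrated risk and arbitrary continuous penalties.
\end{abstract}

\section{Introduction}

In the Gaussian sequence model one observes
\[
X=\theta+Z/t ,
\]
where $\theta\in\ell^2$ is unknown, $Z$ has independent standard normal
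coordinates and $t>0$ is known. An average of $n$ observations with unit
noise corresponds to $t=\sqrt n$. Structural knowledge takes the form of a
constraint $\theta\in\Theta$. Except when quoting earlier work, we assume that
$\Theta$ is a compact subset of $\ell^2$ with at least two points and that
\begin{equation}\label{A}
\ip{Z}{\alpha}:=\sum_i Z_i\alpha_i\quad\text{converges uniformly over }
\alpha\in\Theta\text{, almost surely.}
\end{equation}
By the It\^o--Nisio theorem \cite{IN}, this just says that the likelihood has a
continuous version. It holds for all compact subsets of Euclidean space and
whenever Dudley's entropy integral is finite. Bounded monotone functions on an
interval, and Sobolev balls on a cube with smoothness above half the dimension, are examples.

For a continuous function $f$ on $\Theta$, the penalized least squares
estimator is any measurable choice of
\begin{equation}\label{lse}
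\widehat\theta_t(X;\Theta,f)\in\argmin_{\alpha\in\Theta}
\Big\{\frac12\|\alpha\|^2-\ip{X}{\alpha}+\frac{f(\alpha)}t\Big\}.
\end{equation}
For $f\equiv0$ this is the least squares estimator (LSE), which is also the
maximum likelihood estimator. A general estimator is a measurable map
$(t,X)\mapsto\dr_t(X)\in\ell^2$, and its risk is
$R_t(\dr,\theta):=\E_\theta\|\dr_t(X)-\theta\|^2$. We write $R^f_t(\theta)$
for the risk of \eqref{lse} and $R_t(\theta)$ for that of the LSE. Both are
strictly positive, since any other point of $\Theta$ is preferred to $\theta$
with positive probability.

Chatterjee \cite{Ch} asked whether least squares has any optimality property
that holds regardless of the constraint. It is in general neither admissible
nor minimax up to a constant. He gave the following answer for $f\equiv0$, and
Chen, Guntuboyina and Zhang \cite{CGZ} extended it to convex penalties.

\begin{theorem}[\cite{Ch,CGZ}]\label{old}
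There is a universal $C>0$ with the following property. Let
$\Theta\subseteq\R^n$ be closed and convex, let $f$ be convex and fix $t$.
Then for each estimator $\dr$, some $\theta\in\Theta$ satisfies
$R_t(\dr,\theta)\ge C R_t^f(\theta)$.
\end{theorem}

The best constant lies between $6.05\times10^{-6}$ and $1/2$ by \cite{CGZ}.
Kur, Putterman and Rakhlin \cite{KPR} report a constant of order $10^{-3}$.

As an optimality statement, Theorem~\ref{old} has two weaknesses. First, it
gives only one $\theta$. As noted in \cite{CGZ}, an estimator that ignores the
data has the same property. Second, that $\theta$ depends on $t$. The theorem
leaves open whether a competitor can be far better at \emph{every fixed}
$\theta$ once there are enough data.

In regular parametric models both issues are settled by Le Cam's theorem
\cite{LC}: maximum likelihood can be beaten asymptotically only on a Lebesgue
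null set. In nonparametric models, Brown, Low and Zhao \cite{BLZ} showed that
every point can be a point of superefficiency when the benchmark is the minimax
risk. Our goals are (a) to show that Le Cam's conclusion survives up to a
constant when the benchmark is the risk of the LSE itself, and (b) to find that
constant. The main result is as follows. Recall that a set is meagre if it is a
countable union of nowhere dense sets.

\begin{theorem}\label{main}
Suppose that $\Theta$ has no isolated points. There is a probability measure
$w^*$ with support $\Theta$ such that every estimator $\dr$ satisfies
\begin{equation}\label{main.eq}
\limsup_{t\to\infty}\frac{R_t(\dr,\theta)}{R_t(\theta)}\ \ge\ \frac12
\end{equation}
for all $\theta$ outside a subset of $\Theta$ that is both meagre and $w^*$-null.
\end{theorem}

No convexity, smoothness or regularity of the entropy is assumed. Estimators
that ignore the data do not share this property, because the LSE has
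asymptotically negligible risk relative to them at all points but one.
Isolated points must be excluded: such a point is not meagre, and a constant
estimator has risk zero there.

Penalties must be excluded as well, in contrast with Theorem~\ref{old}. For
$\Theta=[-1,1]$ and $f(\alpha)=\lambda|\alpha|$, the risk of \eqref{lse} at
$0<|\theta|<1$ is asymptotic to $(1+\lambda^2)/t^2$, while $X$ has risk
$1/t^2$. They are allowed in the following nonasymptotic result. For a prior
$w$, let $B_t(w):=\inf_\dr\int R_t(\dr,\theta)\,w(d\theta)$ be its Bayes risk.

\begin{theorem}\label{finite}
For every $\Theta$, every continuous $f$ and every $t>0$, there is a prior $w$
on $\Theta$ such that
\[
\frac12\int_t^\infty\!\!\int_\Theta R^f_s(\theta)\,w(d\theta)\,ds\ \le\
\int_t^\infty B_s(w)\,ds .
\]
\end{theorem}

The closest earlier results concern risks integrated over \emph{all} noise
levels. Pathak and Zhivotovskiy \cite{PZ} and Zadik \cite{Za} showed that
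$\frac12\int_0^\infty R_s(\theta)\,ds$ is the Gaussian width of $\Theta$. The
recent preprint \cite[Theorem 2.1]{IM} proves the sharp inequality
\begin{equation}\label{global}
\E\ip Z\alpha\le\int_0^\infty B_s(w)\,ds
\end{equation}
for every coupling of a standard Gaussian vector $Z$ with $\alpha\sim w$. Together
these give the case $t=0$ of Theorem~\ref{finite} for the LSE in finite
dimension, and this is where the constant $1/2$ first appears. However, large
values of $s$ contribute a vanishing share of those integrals, and nothing
controls where the prior is located. Theorem~\ref{main} requires localizing both the noise level
and the parameter with no loss in the constant.

\subsection{Connections to the normalized minimax risk}

In \cite{CGZ}, the best constant in Theorem~\ref{old} is written as the
smallest possible value $C^*$ of the normalized minimax risk
$\inf_\dr\sup_\theta R_1(\dr,\theta)/R_1^f(\theta)$. The corresponding
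constants for our two theorems are
\[
C^*_\infty:=\inf_\Theta\ \inf_\dr\ \sup_{\theta\in\Theta}\
\limsup_{t\to\infty}\frac{R_t(\dr,\theta)}{R_t(\theta)},
\qquad
C^*_{\rm int}:=\inf_{\Theta,f}\ \inf_\dr\ \sup_{\theta\in\Theta}\
\frac{\int_1^\infty R_s(\dr,\theta)\,ds}{\int_1^\infty R^f_s(\theta)\,ds},
\]
where the first infimum runs over sets without isolated points.

\begin{theorem}\label{sharp}
We have $C^*_\infty=C^*_{\rm int}=1/2$. There are a set $\Theta$ without isolated
points and an estimator for which the ratio in \eqref{main.eq} converges to
$1/2$ at every $\theta\in\Theta$. The value of $C^*_{\rm int}$ is unchanged if
the infimum is restricted to finite dimensional convex sets and $f\equiv0$.
\end{theorem}

We do not determine $C^*$ itself, which concerns a single noise level. We also
do not know whether the constant in \eqref{main.eq} can be raised for convex sets.

\subsection{Proof sketch}

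As in \cite{CGZ}, we look for priors under which the LSE is Bayes up to a
constant. The prior in \cite{Ch,CGZ} is the law of the maximizer of a Gaussian
process. We iterate that construction: given $\theta_k$, simulate data from
$\theta_k$ and let $\theta_{k+1}$ be the least squares estimate. The proof has
three steps.
\begin{enumerate}
\item The expected gain in log-likelihood at one step of this Markov chain is
$t/2$ times the risk of the LSE integrated over $[t,\infty)$. We bound the gain by
$t$ times the integrated Bayes risk plus the change in a mutual information.
Under a stationary law that change is zero, which gives Theorem~\ref{finite}.
\item A stationary law need not lie in a prescribed ball. We therefore use the
occupation measure of the chain, stopped when it leaves the ball or after
about $t$ steps. Stopping costs information $o(t)$. If the chain stays in the
ball, this cost is spread over $t$ steps. If it leaves, an additional drift
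term in our inequality pays for it.
\item It follows that, for every $c<1/2$, the LSE is Bayes up to the factor $c$
inside every open set at arbitrarily small noise levels. This makes the
exceptional set meagre. A minimax argument and a nested random construction
then produce $w^*$.
\end{enumerate}

Section~\ref{rsk} states the risk results that we need.
Section~\ref{mp} proves Theorems~\ref{main} and~\ref{finite}, and
Section~\ref{eg} proves Theorem~\ref{sharp}. The results of Section~\ref{rsk}
are proved in Section~\ref{prr}.

\section{Risk Behavior of $\widehat\theta_t(X;\Theta,f)$}\label{rsk}

When $X=\theta+Z/t$, the estimator \eqref{lse} attains the maximum in
\[
\Phi^f_t(\theta):=\E\max_{\alpha\in\Theta}
\Big\{\ip Z{\alpha-\theta}-f(\alpha)+f(\theta)-\frac t2\|\alpha-\theta\|^2\Big\}.
\]
We drop the superscript when $f\equiv0$. For compact $F\subseteq\Theta$ and
$\theta\in F$, we write $\Phi^f_t(\theta;F)$ when the maximum is restricted to
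$F$. Let
\[
\omega(t):=\E\max_{\alpha,\theta\in\Theta}
\Big\{\ip Z{\alpha-\theta}-\frac t2\|\alpha-\theta\|^2\Big\}.
\]
For a finitely supported prior $w$, let $I_t(w)$ be the mutual information
between $\theta\sim w$ and $\theta+Z/t$, with $Z$ independent of $\theta$, and put
\[
J_t(w):=\int_0^1 I_{t/u}(w)\,du .
\]
The following inequality controls one step of the Markov chain.

\begin{theorem}\label{step}
Let $\theta$ and $\alpha$ be random points of $\Theta$ with finitely supported
laws $w$ and $w'$. Suppose that $Z$ is independent of $\theta$, while $\alpha$
may depend on $(\theta,Z)$ in any way. Then for all $t>0$, $\eta\ge0$ and
$\theta_0\in\Theta$,
\begin{multline}\label{step.eq}
t\,\E\Big\{\ip Z{\alpha-\theta}-\frac t2\|\alpha-\theta\|^2\Big\}
+\eta t\,\E\ip{\theta-\theta_0}{\alpha-\theta}
-\frac{\eta^2}2\E\|\theta-\theta_0\|^2\\
\le J_t(w')-I_t(w).
\end{multline}
\end{theorem}

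Taking $\theta\equiv\theta_0$, dividing by $t$ and letting $t\downarrow0$
recovers \eqref{global}. The preprint \cite{IM} connects \eqref{global} with
entropic optimal transport. Our proof also passes through an entropic
regularization, and we claim no originality for that device. The terms in
$\eta$ are what will confine the prior to a ball.

The remaining facts are elementary. The identity in the first part is the area
identity of \cite{PZ,Za}, with a penalty added. Let $D$ be the diameter of
$\Theta$ and $K$ its closed convex hull.

\begin{lemma}\label{facts}\leavevmode
\begin{enumerate}
\item The risk $R^f_t(\theta)$ is nonincreasing in $t$, and
$\Phi^f_t(\theta)=\frac12\int_t^\infty R^f_s(\theta)\,ds$.
\item The function $\omega$ is finite on $[0,\infty)$ and decreases to $0$. For
all $\theta\in\Theta$ and all priors $w$,
\[
tR_t(\theta)\le4\omega(t/2),\qquad \int_t^\infty B_s(w)\,ds\le2\omega(t).
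\]
\item For finitely supported $w$,
\[
J_t(w)=I_t(w)+t\int_t^\infty B_s(w)\,ds\le2\int_0^t\omega(s)\,ds .
\]
\item If $w=(1-p)w_0+pw_1$ with $w_0,w_1$ finitely supported and $0<p\le1$, then
\[
0\le J_t(w)-(1-p)J_t(w_0)-pJ_t(w_1)\le p\log(e/p).
\]
\item If $\dr$ takes values in $K$, then $\theta\mapsto R_t(\dr,\theta)$ is
Lipschitz with constant $2D+tD^2/2$.
\item Given $t,\delta>0$ and $\theta_0\in\Theta$, there is a finite set
$F\subseteq\Theta$ containing $\theta_0$ such that
$\Phi^f_t(\theta;F)\ge\Phi^f_t(\theta)-\delta$ for all $\theta\in F$.
\end{enumerate}
\end{lemma}

\section{Proofs of Theorems \ref{main} and \ref{finite}}\label{mp}

Projecting an estimator onto $K$ does not increase its risk, so we may assume
that all estimators in this section take values in $K$. Topological terms refer
to the relative topology of $\Theta$, and $\xi$ is a standard normal variable.

\begin{proof}[Proof of Theorem~\ref{finite}]
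Fix $\delta>0$ and take $F$ from Lemma~\ref{facts}(6). The transition
$\theta\mapsto\alpha:=\widehat\theta_t(\theta+Z/t;F,f)$ defines a Markov chain
on the finite set $F$. Let $w$ be a stationary law and $\theta\sim w$. Then
$\alpha\sim w$, so $\E f(\alpha)=\E f(\theta)$. The first expectation in
\eqref{step.eq} therefore equals $\int\Phi^f_t(\theta;F)\,w(d\theta)$.
Theorem~\ref{step} with $\eta=0$ and Lemma~\ref{facts}(3) give
\begin{equation}\label{stat}
\int\Phi^f_t\,dw\le\int_t^\infty B_s(w)\,ds+\delta .
\end{equation}

Now let $\delta\to0$ along a sequence for which these priors converge weakly.
The function $\Phi^f_t$ is continuous. By Lemma~\ref{facts}(5), $B_s$ is an infimum
of weakly continuous functions, so it is upper semicontinuous. Also
$B_s\le D^2$, and the tails of the integral in \eqref{stat} are uniformly small
by Lemma~\ref{facts}(2). By the reverse Fatou lemma, the limiting prior satisfies
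\eqref{stat} with $\delta=0$. Lemma~\ref{facts}(1) finishes the proof.
\end{proof}

The core of Theorem~\ref{main} is the following local statement. For the rest
of this section, $\Theta$ has no isolated points.

\begin{proposition}\label{local}
Let $U\subseteq\Theta$ be nonempty and open, $0<c<1/2$ and $T>0$. There are
$s\ge T$ and a finitely supported prior $w$ on $U$ such that
$c\int R_s\,dw<B_s(w)$.
\end{proposition}

\begin{proof}
We construct, for all large $t$, a finitely supported prior $w=w_t$ on $U$ with
\begin{equation}\label{goal}
(1-o(1))\int\Phi_t\,dw\le\int_t^\infty B_s(w)\,ds\qquad\text{as }t\to\infty .
\end{equation}
This suffices. Indeed, Lemma~\ref{facts}(1) then gives
$\int_t^\infty\{B_s(w)-c\int R_s\,dw\}\,ds>0$ for some $t\ge T$, so the integrand
is positive for some $s\ge t$.

\medskip
\textbf{Easy Case:} $U$ contains a nonempty set $\Theta'$ that is both open and
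closed. Choose $\rho>0$ such that every point outside $\Theta'$ is at distance
at least $\rho$ from $\Theta'$. Let
$W:=\max_{\alpha,\theta\in\Theta}\ip Z{\alpha-\theta}$. By Gaussian concentration,
there is $a>0$ such that, for all large $t$ and all $\theta\in\Theta'$,
\[
\Phi_t(\theta)-\Phi_t(\theta;\Theta')\le\E(W-t\rho^2/2)_+\le e^{-at^2}.
\]
Apply \eqref{stat} to $\Theta'$ with $f\equiv0$ and $\delta=e^{-at^2}$. We obtain
a finitely supported $w$ on $\Theta'$ with
\begin{equation}\label{easy}
\int\Phi_t\,dw\le\int_t^\infty B_s(w)\,ds+2e^{-at^2}.
\end{equation}

Fix $r>0$ with $r^2/8<a$. The open sets
$\{\theta:\ r'<\|\alpha-\theta\|<r\text{ for some }\alpha\in\Theta\}$ increase as
$r'\downarrow0$. They cover $\Theta$, because no point is isolated. By compactness,
one of them equals $\Theta$. For that $r'$ and every $\theta$,
\[
\Phi_t(\theta)\ge r'\,\P\{\xi>1+tr/2\}=\exp\{-(r^2/8+o(1))t^2\}.
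\]
The error term in \eqref{easy} is thus negligible, and \eqref{goal} follows.

\medskip
\textbf{Hard Case:} $U$ contains no such set. We first bound $\Phi_t$ from
below on a ball. In a compact metric space, the connected component of a point is the
intersection of the open and closed sets containing it. If a point of $U$ were
its own component, compactness would place one of those sets inside $U$. Hence
$U\subseteq\bigcup_jL_j$, where $L_j$ is the union of the components of $\Theta$
of diameter at least $1/j$. Each $L_j$ is closed, because a Hausdorff limit of
compact connected sets is connected. By Baire's theorem there are $j$,
$\theta_0\in\Theta$ and $\rho>0$ with
\[
V:=\{\theta\in\Theta:\|\theta-\theta_0\|<\rho\}\subseteq U\cap L_j .
\]
If $\theta\in V$ and $t\ge2j$, connectedness provides a point of $\Theta$ at distance
exactly $1/t$ from $\theta$. Therefore
\begin{equation}\label{floor}
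t\,\Phi_t(\theta)\ge\E(\xi-1/2)_+>0\qquad\text{for all }\theta\in V .
\end{equation}

Next we define the prior. Take $F\ni\theta_0$ from Lemma~\ref{facts}(6) with
$\delta=t^{-2}$. With independent copies $Z_k$ of $Z$, put
$\theta_{k+1}:=\widehat\theta_t(\theta_k+Z_k/t;F,0)$. Let $\tau$ be the smaller of
$\lceil t\rceil$ and the first $k$ with $\theta_k\notin V$, and let
$m:=\E\tau\in[1,\lceil t\rceil]$. Define
\[
w:=\frac1m\,\E\sum_{k=0}^{\tau-1}\delta_{\theta_k},\qquad
w':=\frac1m\,\E\sum_{k=1}^{\tau}\delta_{\theta_k}.
\]
The prior $w$ is supported on $F\cap V$. Draw $\theta\sim w$ independently of $Z$ and let
$\alpha:=\widehat\theta_t(\theta+Z/t;F,0)$. The event $\{k<\tau\}$ is
independent of $Z_k$, so $\alpha\sim w'$. We apply Theorem~\ref{step} to this
pair and estimate its terms in turn.

There is a prior $\zeta$ on $F$ such that
\[
w=\Big(1-\frac1m\Big)\zeta+\frac1m\delta_{\theta_0},\qquad
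w'=\Big(1-\frac1m\Big)\zeta+\frac1m\,\mathrm{Law}(\theta_\tau).
\]
Parts 3 and 4 of Lemma~\ref{facts} then give
\begin{equation}\label{cost}
J_t(w')-I_t(w)\le J_t(w)-I_t(w)+\frac{a_t}m
=t\int_t^\infty B_s(w)\,ds+\frac{a_t}m ,
\end{equation}
where $a_t:=2\int_0^t\omega(s)\,ds+\log(e\lceil t\rceil)$. Since $\omega$
decreases to zero, $a_t=o(t)$.

The same decomposition shows that
$\E\|\alpha-\theta_0\|^2-\E\|\theta-\theta_0\|^2=\E\|\theta_\tau-\theta_0\|^2/m$.
Lemma~\ref{facts}(2), applied to $F$, gives
$t\,\E\|\alpha-\theta\|^2\le4\omega(t/2)$, as $\omega$ can only decrease when
$\Theta$ is replaced by $F$. Hence
\begin{align}
t\,\E\ip{\theta-\theta_0}{\alpha-\theta}
&=\frac t2\,\E\big\{\|\alpha-\theta_0\|^2-\|\theta-\theta_0\|^2-\|\alpha-\theta\|^2\big\}\notag\\
&\ge\frac t{2m}\E\|\theta_\tau-\theta_0\|^2-2\omega(t/2).\label{drift}
\end{align}
Finally, $\E\|\theta-\theta_0\|^2\le\rho^2$, and the first expectation in
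\eqref{step.eq} is at least $\int\Phi_t\,dw-t^{-2}$. Inserting these bounds,
\eqref{cost} and \eqref{drift} into \eqref{step.eq} yields
\begin{multline}\label{hard}
t\int\Phi_t\,dw-t\int_t^\infty B_s(w)\,ds\\
\le\frac1m\Big(a_t-\frac{\eta t}2\E\|\theta_\tau-\theta_0\|^2\Big)
+2\eta\,\omega(t/2)+\frac{\eta^2\rho^2}2+\frac1t .
\end{multline}

Choose $\eta:=4a_t/(t\rho^2)$, which tends to zero. The last three terms then
tend to zero. For the first term there are two possibilities.
\begin{enumerate}
\item If $\P\{\tau<\lceil t\rceil\}\ge1/2$, then
$\E\|\theta_\tau-\theta_0\|^2\ge\rho^2/2$, and the term is at most $0$.
\item Otherwise $m\ge t/2$, and the term is at most $2a_t/t$.
\end{enumerate}
So the left side of \eqref{hard} is at most $o(1)$. Together with
\eqref{floor}, this proves \eqref{goal}.
\end{proof}

Proposition~\ref{local} says that a competitor fails at some point of a finite
set. To construct $w^*$ we need it to fail with probability bounded away from zero.
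We get this by combining competitors through a trimmed mean, a standard device in robust
estimation (see \cite{SCV}).

\begin{lemma}\label{robust}
For each $c\in(0,1/2)$ there is $p(c)>0$ with the following property. For every
nonempty open $U$ and every $T>0$, there are $s\ge T$ and a finitely supported
prior $\nu$ on $U$ such that
\[
\nu\{\theta:R_s(\dr,\theta)\le cR_s(\theta)\}\le1-p(c)\qquad\text{for every }\dr .
\]
\end{lemma}

\begin{proof}
Choose $p=p(c)\in(0,1/2)$ so small that $c':=c(1+4\kappa^2)<1/2$, where
$\kappa^2:=p/(1-2p)$. Let $s$ and $w$ be given by Proposition~\ref{local} with
the constant $c'$, and let $F$ be the support of $w$. Call $\dr$ good at $\theta$ if
$R_s(\dr,\theta)\le cR_s(\theta)$.

Suppose that no $\nu$ on $F$ has the stated property. As $F$ has finitely many
subsets, von Neumann's minimax theorem applies. It gives estimators $\dr^1,\dots,\dr^N$
and a probability $q$ on $\{1,\dots,N\}$ such that, for every $\theta\in F$,
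\[
G_\theta:=\{i:\dr^i\text{ is good at }\theta\}\quad\text{satisfies}\quad q(G_\theta)\ge1-p .
\]
For a set $G$ of indices with $q(G)>0$, let $z_G$ and $v_G$ be the mean and the
total variance of the points $\dr^i_s(X)$ under $q(\cdot\mid G)$. Let
$\widehat G$ minimize $v_G$ subject to $q(G)\ge1-p$, with ties broken in a fixed order.
Consider the estimator $z_{\widehat G}$.

Fix $\theta\in F$, and put $G:=G_\theta$ and $H:=G\cap\widehat G$. Then
$q(H)\ge1-2p$ and $q(G\setminus H)\le p$. The Cauchy--Schwarz inequality gives
\[
\|z_G-z_H\|^2\le\frac{q(G\setminus H)}{q(H)}\,v_G\le\kappa^2v_G .
\]
In the same way, $\|z_{\widehat G}-z_H\|^2\le\kappa^2v_{\widehat G}\le\kappa^2v_G$. Therefore
\begin{align*}
\|z_{\widehat G}-\theta\|^2
&\le\big(\|z_G-\theta\|+2\kappa\sqrt{v_G}\big)^2
\le(1+4\kappa^2)\big(\|z_G-\theta\|^2+v_G\big)\\
&=(1+4\kappa^2)\sum_{i\in G}q(i\mid G)\,\|\dr^i_s(X)-\theta\|^2 .
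\end{align*}
Taking expectations shows that $z_{\widehat G}$ has risk at most $c'R_s(\theta)$
at every $\theta\in F$. This contradicts $c'\int R_s\,dw<B_s(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Given $\dr$, the set where \eqref{main.eq} fails is the union, over rational
$c\in(0,1/2)$ and integers $T\ge1$, of
\[
A_{c,T}:=\{\theta:R_t(\dr,\theta)\le cR_t(\theta)\text{ for all }t\ge T\}.
\]
Each $A_{c,T}$ is closed by Lemma~\ref{facts}(5) and has empty interior by
Proposition~\ref{local}. So the union is meagre.

We now construct $w^*$ without reference to $\dr$. Let $(c_k)$ list every
rational number in $(0,1/2)$ infinitely often, and put $\bar c_k:=c_k/2+1/4$.
Start from any nonempty open set $U_1$. Given $U_k$, apply Lemma~\ref{robust}
with the constant $\bar c_k$ and $T=k$ to obtain $s_k\ge k$ and $\nu_k$. Draw
$\vartheta_k\sim\nu_k$. Let $U_{k+1}$ be an open neighborhood of $\vartheta_k$, of
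diameter at most $1/k$, whose closure lies in $U_k$. Take it so small that, for every
estimator $\dr$ and every $\theta\in U_{k+1}$,
\begin{equation}\label{transfer}
R_{s_k}(\dr,\theta)\le c_kR_{s_k}(\theta)\quad\Longrightarrow\quad
R_{s_k}(\dr,\vartheta_k)\le\bar c_kR_{s_k}(\vartheta_k).
\end{equation}
This is possible because $\bar c_k>c_k$, $R_{s_k}(\vartheta_k)>0$, and the Lipschitz
constant in Lemma~\ref{facts}(5) does not depend on $\dr$. There are only
finitely many possible histories at each stage, so all these choices are measurable.

The points $\vartheta_k$ converge to a point $\vartheta$ that lies in every $U_k$.
Fix $\dr$, $c$ and $T$. If $\vartheta\in A_{c,T}$, then the conclusion of
\eqref{transfer} holds for each of the infinitely many $k\ge T$ with $c_k=c$.
Given the past, each of these events has probability at most $1-p(c/2+1/4)$.
Hence $\P\{\vartheta\in A_{c,T}\}=0$.

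Finally, let $U_1$ range over a countable base of nonempty open sets, and let $w^*$ be a
mixture of the resulting laws of $\vartheta$ with positive weights. It has support
$\Theta$ and vanishes on every $A_{c,T}$, for every $\dr$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{eg}

Theorems~\ref{main} and~\ref{finite} show that both constants are at least
$1/2$. We give one example for each reverse inequality. Write
$\lambda(x):=\sqrt{2\log x}$. The maximum of $j$ independent standard normal
variables has mean at most $\lambda(j)$. It is asymptotic to $\lambda(j)$ both
in probability and in mean.

\medskip
\textbf{The constant $C^*_\infty$.} Split the coordinates into consecutive
blocks of sizes $j=2,3,\dots$. Let $\Theta$ consist of the vectors that have, in
the block of size $j$, one entry equal to $j^{-2}$ and all other entries zero.
This set is compact and has no isolated points. It satisfies \eqref{A} because
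$\sum_jj^{-2}\,\E\max_{i\le j}|Z_i|<\infty$.

In each block the LSE selects the largest observation. Hence, for every $\theta$,
\[
R_t(\theta)=2\sum_{j\ge2}j^{-4}p_j,\qquad
p_j:=\P\Big\{\max_{2\le i\le j}Z_i-Z_1>t/j^2\Big\}.
\]
Let $k=k(t)>1$ solve $k^2\lambda(k)=t$, so that $t/j^2=\lambda(k)(k/j)^2$. Fix
$\epsilon\in(0,1/2)$ and let $t\to\infty$.

For $j\ge(1+\epsilon)k$ we have $t/j^2\le\lambda(j)/(1+\epsilon)^2$. So
$p_j\to1$ uniformly over these $j$. For $j\le(1-\epsilon)k$, put
$x:=(k/j)^2\ge1+\epsilon$. Gaussian concentration gives
\[
j^{-4}p_j\le k^{-4}x^2\exp\{-\lambda(k)^2(x-1)^2/4\}=o(k^{-4}),
\]
uniformly over these $j$. The sum of $j^{-4}$ over the remaining blocks is
$O(\epsilon k^{-3})$. Since $\epsilon$ is arbitrary,
\[
\sum_{j\le k}j^{-4}p_j=o(k^{-3}),\qquad
\sum_{j>k}j^{-4}p_j\sim\sum_{j>k}j^{-4}\sim\frac1{3k^3}.
\]
Let $\dr$ agree with the LSE on the blocks $j\le k$ and vanish on the others.
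Then $R_t(\dr,\theta)\sim1/(3k^3)$ and $R_t(\theta)\sim2/(3k^3)$ at every
$\theta\in\Theta$.

\medskip
\textbf{The constant $C^*_{\rm int}$.} Let $\Theta$ be the probability simplex
in $\R^n$, let $f\equiv0$, and write $\lambda:=\lambda(n)$. Since $D^2=2$,
Lemma~\ref{facts}(1) gives, as $n\to\infty$,
\[
\int_1^\infty R_s(\theta)\,ds=2\Phi_1(\theta)\ge2\,\E\max_{i\le n}Z_i-2=(2+o(1))\lambda .
\]
Fix $\epsilon>0$ and put $u:=(1+2\epsilon)\lambda$. Let $\dr_s$ keep $X_i$ if
$sX_i>u$ and replace it by zero otherwise. With $\xi$ standard normal, the risk
in coordinate $i$ is at most
\[
\theta_i^2\,\P\{s\theta_i+\xi\le u\}
+s^{-2}\,\E[\xi^2;\xi>(1+\epsilon)\lambda]
+s^{-2}\,\mathbf 1\{s\theta_i>\epsilon\lambda\}.
\]
Integrate over $s\ge1$, sum over $i$ and use $\sum_i\theta_i=1$. This gives
\[
\int_1^\infty R_s(\dr,\theta)\,ds
\le\E(u-\xi)_++n\,\E[\xi^2;\xi>(1+\epsilon)\lambda]+\frac1{\epsilon\lambda}
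=(1+2\epsilon+o(1))\lambda .
\]
Both bounds are uniform in $\theta$. Letting $n\to\infty$ and then
$\epsilon\to0$ completes the proof. \qed

\section{Proofs of Theorem \ref{step} and Lemma \ref{facts}}\label{prr}

For a finitely supported prior, the projection of $X$ onto the span of the support
is sufficient, so the model is finite dimensional. We write $\Var$ for total
variance. We use the I-MMSE formula of Guo, Shamai and Verd\'u \cite{GSV}: if $V$
takes finitely many values in $\R^d$ and $Z$ is an independent standard Gaussian vector, then
\begin{equation}\label{immse}
\frac{d}{d\kappa}\,I(V;\sqrt\kappa\,V+Z)=\frac12\,\E\Var(V\mid\sqrt\kappa\,V+Z).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{facts}]
By \eqref{A}, the Gaussian process $\alpha\mapsto\ip Z\alpha$ has uniformly
continuous paths on $\Theta$, and so its supremum norm is integrable. By dominated
convergence, $\omega(t)$ and $\Phi^f_t(\theta)$ decrease to zero as $t\to\infty$.

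\textbf{1.} Evaluate the maximum defining $\Phi^f_s(\theta)$ at the point
$\widehat\theta_t(\theta+Z/t;\Theta,f)$. This gives
$\Phi^f_s(\theta)\ge\Phi^f_t(\theta)-\frac{s-t}2R^f_t(\theta)$ for all $s$ and $t$. Thus
$t\mapsto\Phi^f_t(\theta)$ is convex, with subgradient $-R^f_t(\theta)/2$. Both
claims follow.

\textbf{2.} By the first part,
$\frac t4R_t(\theta)\le\Phi_{t/2}(\theta)\le\omega(t/2)$. The second inequality
follows in the same way from $B_s(w)\le\int R_s\,dw$.

\textbf{3.} By \eqref{immse}, $I_t(w)=\int_0^tsB_s(w)\,ds$. Fubini's theorem gives
\[
J_t(w)=\int_0^\infty\min(s,t)B_s(w)\,ds=\int_0^t\!\int_r^\infty B_s(w)\,ds\,dr .
\]
The first expression is the stated identity. The second gives the bound, by part 2.

\textbf{4.} Let $L$ be the label of the mixture component. The chain rule gives
$I(\theta;X)=I(L;X)+I(\theta;X\mid L)$. The term $I(L;X)$ lies between $0$ and the
entropy of $L$, which is at most $p\log(e/p)$. Apply this at each level $t/u$ and
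integrate over $u$.

\textbf{5.} The loss takes values in $[0,D^2]$ and is $2D$-Lipschitz in $\theta$. By
Pinsker's inequality, the laws of $X$ under $\theta$ and $\theta'$ are within total
variation distance $t\|\theta-\theta'\|/2$.

\textbf{6.} Restricting the maximum to an $r$-net of $\Theta$ lowers
$\Phi^f_t(\theta)$ by at most
\[
\E\max_{\|\alpha-\alpha'\|\le r}\ip Z{\alpha-\alpha'}
+\max_{\|\alpha-\alpha'\|\le r}|f(\alpha)-f(\alpha')|+tDr ,
\]
which tends to zero with $r$.
\end{proof}

For Theorem~\ref{step} we need two lemmas. Let $\gamma$ be the standard Gaussian
measure on $\R^d$. The first lemma says that an exponential family whose base
measure is more log-concave than $\gamma$ carries no more information than the
Gaussian location family. Its proof combines F\"ollmer's drift (see \cite{Le})
with the entropic Kneser--Poulsen inequality of Aishwarya and Li \cite{AL}. We
include the short proof of the case of that inequality that we need.

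\begin{lemma}\label{compare}
Let $a:\R^d\to\R$ be smooth and convex, with bounded first and second derivatives.
Let $V$ take finitely many values in $\R^d$. Suppose that, given $V=v$, the vector
$Y$ has density proportional to $e^{\ip vy-a(y)}$ with respect to $\gamma$. Then
$I(V;Y)\le I(V;V+Z)$, where $Z\sim\gamma$ is independent of $V$.
\end{lemma}

\begin{proof}
Below, $Z$, $Z'$ and $Z_k$ are independent standard Gaussian vectors, independent
of $V$. We first show that, for a $1$-Lipschitz map $\psi$ and $h,\kappa\ge0$,
\begin{equation}\label{KP}
I\big(V;\ \sqrt h\,\psi(V)+Z,\ \sqrt\kappa\,V+Z'\big)\le I\big(V;\ \sqrt{\kappa+h}\,V+Z'\big).
\end{equation}
Call the left side $\iota(h,\kappa)$. Apply \eqref{immse} to each observation,
conditionally on the other. The partial derivatives of $\iota$ are then
$\frac12\E\Var(\psi(V)\mid\cdot)$ and $\frac12\E\Var(V\mid\cdot)$, where the
conditioning is on both observations. They are continuous in $(h,\kappa)$. The
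first is at most the second, because a variance is half the mean squared distance
between two independent copies. Hence $\iota(h,\kappa)\le\iota(0,\kappa+h)$, which is
\eqref{KP}.

For $0\le r\le1$, let $a_r(x):=-\log\E e^{-a(x+\sqrt rZ)}$. Then
\[
\E\,e^{\ip v{x+\sqrt rZ}-a(x+\sqrt rZ)}=e^{\ip vx+r\|v\|^2/2-a_r(x+rv)} .
\]
By Doob's transform, the law of $Y$ given $V=v$ is the law at time $1$ of the
diffusion started at $0$ with unit diffusion coefficient and drift
\[
\beta(u,x,v):=v-\nabla a_{1-u}\big(x+(1-u)v\big).
\]
The function $a_r$ is convex by Pr\'ekopa's theorem. For $r>0$, the function
$\|x\|^2/(2r)-a_r(x)$ is also convex, being a log-Laplace transform. So the
eigenvalues of $r\nabla^2a_r$ lie in $[0,1]$, and $v\mapsto\beta(u,x,v)$ is
$1$-Lipschitz.

Consider the Euler scheme given by $Y_0:=0$ and
\[
Y_{k+1}:=Y_k+N^{-1}\beta(k/N,Y_k,V)+N^{-1/2}Z_k ,\qquad 0\le k<N .
\]
Put $\iota_k:=I(V;\ Y_0,\dots,Y_k,\ \sqrt{1-k/N}\,V+Z')$. Apply \eqref{KP}
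conditionally on $Y_0,\dots,Y_k$, with $\psi=\beta(k/N,Y_k,\cdot)$, $h=1/N$ and
$\kappa=1-(k+1)/N$. By the chain rule, $\iota_{k+1}\le\iota_k$. Therefore
\[
I(V;Y_N)\le\iota_N\le\iota_0=I(V;V+Z').
\]
By the assumptions on $a$, the drift is bounded, continuous in $(u,x)$ and uniformly
Lipschitz in $x$. So $(V,Y_N)$ converges in law to $(V,Y)$ as $N\to\infty$. The
lemma follows from the lower semicontinuity of mutual information.
\end{proof}

\begin{lemma}\label{variational}
Let $(\alpha,Y)$ be any pair of random vectors in $\R^d$ such that $\alpha$ has a
finitely supported law $w$ and $\KL(Y\|\gamma)<\infty$. Then, for every $t>0$,
\[
\E\Big\{t\ip Y\alpha-\frac{t^2}2\|\alpha\|^2\Big\}-\KL(Y\|\gamma)\le J_t(w).
\]
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_N$ be the atoms of $w$, with masses $w_i\ge w_{\min}>0$.
Put $\ell_i(y):=t\ip y{\alpha_i}-t^2\|\alpha_i\|^2/2$, so that
$\int e^{\ell_i}d\gamma=1$. For $0<u\le1$ and $b\in\R^N$, define
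\[
S(y):=\sum_iw_ie^{(\ell_i(y)-b_i)/u},\qquad
H(u,b):=\log\int S^u\,d\gamma+\sum_iw_ib_i ,
\]
and let $L(u):=\inf_bH(u,b)$. For every $i$,
\begin{equation}\label{dom}
u\log S\ge\ell_i-b_i+u\log w_{\min}.
\end{equation}
It follows that $H(u,b)\ge\log w_{\min}+\sum_iw_i(b_i-\min_jb_j)$. Also, $H$ is unchanged
when a constant is added to all the $b_i$. So the infimum is attained.

Let $Q$ be the probability measure proportional to $S^u\gamma$, and let
$p_i(y):=w_ie^{(\ell_i(y)-b_i)/u}/S(y)$. Direct differentiation gives
\[
\partial_{b_i}H=w_i-\int p_i\,dQ,\qquad
\partial_uH=-\int\sum_ip_i\log\frac{p_i}{w_i}\,dQ\ \in[\log w_{\min},0].
\]
In particular $L$ is Lipschitz. Fix $u<1$ at which $L$ is differentiable, and a
minimizer $b$. Draw $\widetilde Y\sim Q$, and set $\widetilde\alpha=\alpha_i$ with
conditional probability $p_i(\widetilde Y)$. The equations $\partial_{b_i}H=0$ say
that $\widetilde\alpha\sim w$. Since $H(\cdot,b)-L$ is minimized at $u$,
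\[
-L'(u)=-\partial_uH(u,b)=I(\widetilde\alpha;\widetilde Y).
\]
Given $\widetilde\alpha=\alpha_i$, the density of $\widetilde Y$ with respect to
$\gamma$ is proportional to
\[
\exp\big\{(t/u)\ip{\alpha_i}y-(1-u)\log S(y)\big\}.
\]
Lemma~\ref{compare} applies with $a=(1-u)\log S$ and $V=(t/u)\widetilde\alpha$. It
gives $-L'(u)\le I_{t/u}(w)$. As $L(1)\le H(1,0)=0$, integration shows that
$L(u)\le J_t(w)$ for all $u\in(0,1]$.

Finally, by \eqref{dom} and the Donsker--Varadhan inequality, every $u$ and $b$ satisfy
\begin{align*}
\E\Big\{t\ip Y\alpha-\frac{t^2}2\|\alpha\|^2\Big\}
&\le\E\{u\log S(Y)\}+\sum_iw_ib_i-u\log w_{\min}\\
&\le\KL(Y\|\gamma)+H(u,b)-u\log w_{\min}.
\end{align*}
Minimize over $b$ and let $u\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{step}]
Inequality \eqref{step.eq} is unchanged when $\theta$, $\alpha$ and $\theta_0$ are
translated together, so we may take $\theta_0=0$. The values of $\theta$ and $\alpha$
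span a finite dimensional space, on which $Z$ acts as a standard Gaussian vector.
In that space, put $Y:=(t+\eta)\theta+Z$. Since $Z$ is independent of $\theta$,
\[
\KL(Y\|\gamma)=\frac{(t+\eta)^2}2\E\|\theta\|^2-I_{t+\eta}(w)
\le\frac{(t+\eta)^2}2\E\|\theta\|^2-I_t(w).
\]
Apply Lemma~\ref{variational} to $(\alpha,Y)$ and use $\E\ip Z\theta=0$. We obtain
\begin{align*}
J_t(w')-I_t(w)
&\ge t\,\E\ip Z\alpha+t(t+\eta)\,\E\ip\theta\alpha
-\frac{t^2}2\E\|\alpha\|^2-\frac{(t+\eta)^2}2\E\|\theta\|^2\\
&=t\,\E\ip Z{\alpha-\theta}-\frac12\,\E\|t(\alpha-\theta)-\eta\theta\|^2 .
\end{align*}
Expanding the square gives \eqref{step.eq}.
\end{proof}

\end{document}
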